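# A first order method for unconstrained convex problems that is nearly optimal for every anisotropic modulus of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga and Karas obtained the complexity $O(1/\sqrt\varepsilon)$ for smooth convex minimization with an unknown Lipschitz constant. We replace this constant by an unknown convex function $\Omega$ on $\mathbb R^n$ that bounds the linearization error globally, and whose size and order may vary with the direction. Let $Q$ be the worst case number of oracle calls of the best deterministic method designed for $\Omega$, the accuracy, and a bound $R$ on the Euclidean distance to a solution. A single algorithm, which knows none of these, needs $O(Q\log\log Q)$ calls plus $O(1+\log(R/r))$, where $r\le R$ is an initial radius. For power law bounds on $Q$ the factor $\log\log Q$ disappears. We also give an explicit bound in terms of widths of $\Omega$. Only oracle calls are counted, and the absolute constants are very large.

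## 1. Introduction

Consider the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$. An oracle call at $x$ returns $f(x)$ and a subgradient. Smoothness is described by

$$f(x+u)\le f(x)+g^Tu+\Omega(u)\qquad\text{for all }x,u\in\mathbb R^n,\ g\in\partial f(x).\tag{1.1}$$

Here $\Omega:\mathbb R^n\to[0,\infty)$ is a *modulus*: a convex even function with $\Omega(0)=0$ and $\Omega(2u)\le4\Omega(u)$. Lipschitz gradients correspond to $\Omega(u)=L\|u\|^2/2$, where $\|\cdot\|$ is the Euclidean norm. Any seminorm raised to a power in $[1,2]$ is a modulus, and so are finite sums and maxima of moduli. In particular, $f$ need not be differentiable.

Only the finiteness of $\Omega$ is a real restriction. The smallest even function satisfying (1.1) is a supremum of convex functions of $u$. It satisfies the doubling inequality because

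$$f(x+2u)-f(x)-2g^Tu=[f(x+2u)-2f(x+u)+f(x)]+2[f(x+u)-f(x)-g^Tu].$$

So the results below apply to this intrinsic modulus of $f$ whenever it is finite.

For Lipschitz gradients, Nesterov's method [14] reaches an error $\varepsilon$ in $O(1/\sqrt\varepsilon)$ steps, which is optimal in high dimension [13]. Gonzaga and Karas [4, Theorem 4.5] kept this order without knowing $L$, using line searches and a bounded level set. Later methods also adapt to an unknown Hölder exponent [8, 15] and to unknown growth [6]. All these bounds measure smoothness in a norm fixed in advance, so the worst direction determines them.

Dependence on the direction has been exploited in special cases. Liu et al. [10] adapt to the Hessian spectrum for quadratics and for functions with Lipschitz Hessian. Doikov and Rodomanov [3] build preconditioners from a given curvature matrix. Closest to our work, Martínez-Rubio et al. [12] and Loginov et al. [11] obtain nearly optimal rates when a known norm of smoothness does not match the feasible set. The method of [11] combines acceleration with cutting planes. We know of no earlier guarantee that covers all moduli.

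**The results.** Fix $x^0$. Let $\mathcal F(\Omega,R)$ be the class of convex functions that satisfy (1.1) and have a minimizer with $\|x^*-x^0\|\le R$. Let $Q(\varepsilon)$ be the least number of calls after which some deterministic method outputs a point with error at most $\varepsilon$, for every function in the class. That method may depend on $\Omega$, $R$ and $\varepsilon$. Define

$$\bar Q(\varepsilon)=\sum_{0\le m\le\log(1+Q(\varepsilon))}\frac{Q(2^m\varepsilon)}{m+1}.$$

For an explicit bound we use the *widths*

$$\delta_j=j\min_{\operatorname{codim}V<j}\ \max\{\Omega(u):u\in V,\ \|u\|\le Rj^{-3/2}\},\qquad j\ge1,$$

where $V$ ranges over subspaces. They are nonincreasing by convexity, and vanish for $j>n$. Put

$$D(\varepsilon)=\#\{j:\delta_j>\varepsilon\},\qquad \bar D(\varepsilon)=\sum_{m\ge0}D(2^m\varepsilon).$$

Our algorithm receives only $x^0$ and a radius $r>0$, and makes one call per iteration. Theorem 4.3 shows that if $f\in\mathcal F(\Omega,R)$ and $R\ge r$, it reaches the error $\varepsilon$ within

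$$C\left(1+\log(R/r)+\min\{\bar D(\varepsilon),\bar Q(\varepsilon)\}\right)$$

calls. Throughout, $C$ denotes absolute constants. Since $\bar Q\le Q\,(1+\log(1+\log(1+Q)))$, the algorithm is nearly optimal on all these classes at once, in every dimension.

**Structure of the method.** As in [4], the oracle is called at a point $y^k$ between the iterate $x^k$ and an auxiliary point $v^k$. Here $v^k$ comes from an ellipsoid inscribed in a cone of cuts. This is a regularized, homogeneous variant of the method of Tarasov, Khachiyan and Erlikh [18]. Its subproblem has the form used in confidence-weighted learning [2], and regularized volumetric potentials appear in [9]. Serious steps, null steps and aggregation come from bundle methods [7].

The number of iterations is bounded by a determinant formed from differences of consecutive aggregate subgradients. We show that if this determinant is large, then the same vectors yield a function that is hard for every deterministic method.

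**Structure of the paper.** Section 2 states the algorithm and studies one iteration. Section 3 constructs hard functions. Section 4 proves the complexity theorems, and Section 5 gives examples.

## 2. Description of the algorithm

We write $\|a\|_S=(a^TSa)^{1/2}$ and $\Omega^*(g)=\sup_u\{g^Tu-\Omega(u)\}$. The function $\Omega^*$ is convex, even and nonnegative, with $\Omega^*(0)=0$. The doubling inequality gives $\Omega^*(g/2)\le\Omega^*(g)/4$. Rounding $t$ up to a power of two, we get

$$\Omega(tu)\le4t^2\Omega(u)\quad(t\ge1),\qquad \Omega^*(tg)\le4t^2\Omega^*(g)\quad(0<t\le1).\tag{2.1}$$

### 2.1. The algorithm

A *cut* is an affine function $c$ with $c(x^*)>0$. To an affine function $c$ with gradient $-g$ we associate $\hat c=(-rg,c(x^0))\in\mathbb R^{n+1}$. In particular $\hat1=(0,1)$. A vector $w=(\xi,\xi_0)$ with $\xi_0>0$ represents the point $v(w)=x^0+r\xi/\xi_0$, and

$$c(v(w))=\hat c^Tw/\hat1^Tw.\tag{2.2}$$

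A pair $(w,S)$ with $S\succ0$ is *feasible* for the cuts $c_0,\dots,c_k$ if

$$\|a\|_S\le a^Tw\qquad\text{for }a=\hat1,\hat c_0,\dots,\hat c_k.\tag{2.3}$$

The *center* of the cuts is the feasible pair that minimizes

$$F(w,S)=\|w\|^2+\operatorname{tr}S-\log\det S-(n+1)\ \ge0.$$

This is a convex problem in $(w,S^{1/2})$. A center exists because $F$ has compact level sets and $w=(x^*-x^0,r)$ is feasible with a small $S$. Uniqueness is proved in Lemma 2.2.

**Algorithm 2.1.**

Data: $x^0\in\mathbb R^n$, $r>0$.

Call the oracle at $x^0$ to get $g^0$, and stop if $g^0=0$. Set $c_0(u)=r\|g^0\|-(g^0)^T(u-x^0)$ and $\tilde h_0=+\infty$.

For $k=0,1,\dots$:

1. Compute the center $(w^k,S_k)$ of $c_0,\dots,c_k$. Set $v^k=v(w^k)$ and $\eta_k=c_k(v^k)$.
2. Set $h_k=\min\{\tilde h_k,\eta_k/4\}$, $\theta_k=h_k/\eta_k$ and $y^k=x^k+\theta_k(v^k-x^k)$.
3. Call the oracle at $y^k$, and let $\ell_k$ be the resulting linearization of $f$.
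4. *Serious step.* If $f(y^k)\le f(x^k)-h_k/4$, set
$$x^{k+1}=y^k,\qquad c_{k+1}=c_k-h_k/8,\qquad \tilde h_{k+1}=2h_k.$$
5. *Null step.* Otherwise compute
$$e_k=f(x^k)-\ell_k(x^k),\qquad b_k(\cdot)=f(x^k)-\ell_k(\cdot)+e_k+h_k,\qquad \bar\beta_k=\frac{h_k}{2(h_k+e_k)}.$$
Let $\beta_k$ be the largest $\beta\in[0,\bar\beta_k]$ with $\|(1-\beta)\hat c_k+\beta\hat b_k\|_{S_k}\le2\hat c_k^Tw^k$. Set
$$x^{k+1}=x^k,\qquad c_{k+1}=(1-\beta_k)c_k+\beta_kb_k,\qquad \tilde h_{k+1}=h_k/2.$$

The value $\beta=0$ qualifies in step 5, by (2.3). We denote the gradient of $c_k$ by $-g^k$.

### 2.2. Combining two ellipsoids

**Lemma 2.2.** *Let $(w,S)$ be a center of a family of cuts, and let $(w',S')$ be feasible for that family. Define $\rho\ge0$ by $F(w',S')-F(w,S)=4\log\cosh(\rho/2)$. Then for all $a\in\mathbb R^{n+1}$,*

$$e^{-\rho}\|a\|_S\le\|a\|_{S'}\le e^\rho\|a\|_S,\qquad |a^T(w'-w)|\le(e^\rho-1)\min\{\|a\|_S,\|a\|_{S'}\}.\tag{2.4}$$

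*In particular the center is unique, and each vector $a$ in (2.3) satisfies*

$$e^{-\rho}\le a^Tw'/a^Tw\le e^\rho.\tag{2.5}$$

*Proof.* Write $S=BB^T$ and $S'=B\Lambda^2B^T$ with $\Lambda=\operatorname{diag}(\lambda_i)\succ0$. Put $\bar w=(w+w')/2$, $d=(w'-w)/2$ and

$$M=\tfrac14B(I+\Lambda)^2B^T,\qquad P=B\Lambda B^T.$$

Both matrices are $\preceq(S+S')/2$. For every $a$,

$$\|a\|_M\le\tfrac12(\|a\|_S+\|a\|_{S'}),\qquad \|a\|_P^2\le\|a\|_S\|a\|_{S'}.$$

Let $\bar F$ be the average of $F(w,S)$ and $F(w',S')$, so that $\bar F-F(w,S)=\log\cosh^2(\rho/2)$.

The pair $(\bar w,M)$ is feasible. Hence

$$F(w,S)\le F(\bar w,M)\le\bar F-\sum_i\log\cosh^2(\tfrac12\log\lambda_i).$$

So $|\log\lambda_i|\le\rho$ for all $i$, which gives the first part of (2.4).

The pair $(\bar w,P+dd^T)$ is also feasible, because each $a$ in (2.3) satisfies

$$\|a\|_P^2+(a^Td)^2\le(a^Tw)(a^Tw')+(a^Td)^2=(a^T\bar w)^2.$$

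Since $\|\bar w\|^2+\|d\|^2=(\|w\|^2+\|w'\|^2)/2$, its value is at most $\bar F-\log(1+d^TP^{-1}d)$. Thus $d^TP^{-1}d\le\sinh^2(\rho/2)$, and for every $a$,

$$2|a^Td|\le2\sinh(\rho/2)\|a\|_P\le2\sinh(\rho/2)\,e^{\rho/2}\min\{\|a\|_S,\|a\|_{S'}\}.$$

This is the second part of (2.4). The case $\rho=0$ gives uniqueness, and (2.3) with (2.4) gives (2.5). □

### 2.3. Analysis of one iteration

Assume that $f$ satisfies (1.1). Define

$$E(x,g)=\sup_z\{f(x)+g^T(z-x)-f(z)\}\ge0,$$

$$E_k=E(x^k,g^k),\qquad \omega_k=f(x^k)-f(x^*)+\frac{E_k+h_k}{14}.$$

In the next two proofs we drop the index $k$ and write $+$ for $k+1$.

**Lemma 2.3.** *Algorithm 2.1 is well defined, $\eta_0=\sqrt2\,r\|g^0\|$, and for all $k$,*

$$f(u)+c_k(u)\ge f(x^*)+\omega_k\qquad\text{for all }u,\tag{2.6}$$

$$\Omega^*(g^{k+1}-g^k)\le14(\omega_k-\omega_{k+1}),\qquad \Omega^*(g^k/2)\le7\omega_k.\tag{2.7}$$

*In particular $(\omega_k)$ is nonincreasing and $c_k(x^*)\ge\omega_k>0$.*

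*Proof.* By convexity $f+c_0\ge f(x^0)+r\|g^0\|$, so $c_0$ is a cut. The reflection exchanging $\hat1$ and $\hat c_0/\|\hat c_0\|$ preserves the first centering problem, and therefore fixes $w^0$. By (2.2), $\eta_0=\|\hat c_0\|=\sqrt2r\|g^0\|$. Since $E_0=0$, (2.6) holds for $k=0$.

Assume (2.6) at iteration $k$. We prove (2.6) at $k+1$ and the first inequality in (2.7), with $\tilde h_+$ replacing $h_+$ in $\omega_+$. This suffices: it shows that $c_+$ is a cut, so the next center exists and $0<h_+\le\tilde h_+$.

*Serious step.* Here $g_+=g$. By (2.6), $c(x)\ge0$, and so

$$E_+=E+f(y)-f(x)+\theta(\eta-c(x))\le E+3h/4.$$

Hence $\omega_+\le\omega-h/4+(7h/4)/14=\omega-h/8$. Both claims follow.

*Null step.* Put $d=g_+-g=\beta(\nabla\ell-g)$. By (1.1),

$$f(z+u)+f(z-u)\le2f(z)+2\Omega(u).\tag{2.8}$$

Test the suprema defining $E(x,g)$ and $E(x,g+2d)$ at $z-u$ and $z+u$ respectively. This gives

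$$\tfrac12[E(x,g)+E(x,g+2d)]\ge[f(x)+g_+^T(z-x)-f(z)]+[d^Tu-\Omega(u)].$$

Now $E(x,\cdot)$ is convex, $E(x,\nabla\ell)=e$ and $2\beta\le1$. Maximizing over $z$ and $u$, we obtain

$$E_++\Omega^*(d)\le(1-\beta)E+\beta e.$$

Since $\beta e\le h/2=h-\tilde h_+$, the first inequality in (2.7) follows. Also $f+b\ge f(x)+e+h$, so

$$f+c_+\ge f(x)+\frac{(1-\beta)E+\beta e+h}{14}\ge f(x^*)+\omega_+.$$

This completes the induction.

Finally, (2.8) gives $f(x+u)\le2f(x)-f(x^*)+2\Omega(u)$. Therefore $g^Tu-2\Omega(u)\le E+f(x)-f(x^*)\le14\omega$ for all $u$, which is the second inequality in (2.7). □

The pair $(w^{k+1},S_{k+1})$ is feasible for $c_0,\dots,c_k$. Let $\rho_k$ be the number that Lemma 2.2 assigns to it.

**Lemma 2.4.** *For all $k$,*

$$\log\frac{\theta_{k+1}}{\eta_{k+1}^2}-\log\frac{\theta_k}{\eta_k^2}\ge\frac1{16}-15\rho_k.$$

*Proof.* Put $s=\hat c^Tw$ and $s_+=\hat c_+^Tw_+$. In both kinds of step $\|\hat c_+\|_S\le2s$. For a serious step this holds because $\|\hat c_+\|_S\le s+(h/8)\hat1^Tw=(1+\theta/8)s$. By (2.4),

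$$s_+/s\le c_+(v)/\eta+2(e^\rho-1).\tag{2.9}$$

Set $\kappa=1-\theta/8$ in a serious step and $\kappa=3/4$ in a null step. We claim that $s_+/s\le\kappa e^{4\rho}$. If $c_+(v)\le\kappa\eta$, this follows from (2.9), from $\kappa\ge1/2$ and from $1+4(e^\rho-1)\le e^{4\rho}$. That covers serious steps.

In a null step,

$$(1-\theta)e_k+\theta(f(x)-\ell(v))=f(x)-f(y)<h/4.$$

Since $\theta\le1/4$,

$$b(v)\le\frac\eta4+h-\frac{1-2\theta}{\theta}e_k\le\frac\eta2\left(1-\frac{e_k}h\right).$$

Thus $\bar\beta(\eta-b(v))\ge\eta/4$. So $c_+(v)\le\eta$ always, and $c_+(v)\le3\eta/4$ if $\beta=\bar\beta$. If instead $\beta<\bar\beta$, then $\|\hat c_+\|_S=2s$. By (2.3), (2.4) and (2.9),

$$2e^{-\rho}\le\|\hat c_+\|_{S_+}/s\le s_+/s\le2e^\rho-1\le e^{2\rho}.$$

Hence $e^{2\rho}\ge2^{2/3}>4/3$, and $s_+/s\le\frac34e^{4\rho}$. The claim is proved.

Applying (2.5) to $\hat1$, we get $\eta_+\le\kappa e^{5\rho}\eta$. Recall that $\theta_+=\min\{1/4,\tilde h_+/\eta_+\}$.

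In a null step $\theta_+\ge\frac23\theta e^{-5\rho}$. The increment in the statement is then at least $\log(32/27)-15\rho$, and $\log(32/27)>1/16$.

In a serious step $\theta_+\ge\min\{1/4,2\theta\}e^{-5\rho}$, and the increment is at least

$$\log\min\{1/(4\theta),2\}+\theta/4-15\rho\ge\min\{1-4\theta,\log2\}+\theta/4-15\rho\ge1/16-15\rho.\qquad\square$$

## 3. Hard functions for a given modulus

The construction below combines the resisting oracle of Nemirovski and Yudin [13] with local smoothing, as in Guzmán and Nemirovski [5]. Its hypothesis is a weighted shattering condition, related to the one used for Lipschitz functions in [17]. We use a nested smoothing, whose curvature does not grow with the number of pieces.

**Lemma 3.1.** *Let $N,n_1,\dots,n_j$ be positive integers. Assume that $p_1,\dots,p_j$ satisfy $\Omega^*(p_i)\le\varepsilon/N$ and*

$$R\Big\|\sum_i\lambda_ip_i\Big\|\ge16\,\varepsilon\sum_i8^{n_i}|\lambda_i|\qquad\text{for all }\lambda\in\mathbb R^j.\tag{3.1}$$

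*Then $Q(\varepsilon)\ge\min\{N,\sum_in_i\}$.*

*Proof.* Let $T=\min\{N,\sum n_i\}$ and $h=\varepsilon/N$. Consider a deterministic method with fewer than $T$ calls. Regard its output as one more query, and pad the queries to a list $y^1,\dots,y^T$. We construct $f\in\mathcal F(\Omega,R)$ with error larger than $\varepsilon$ at all of them.

*The affine pieces.* Put $z_i(x)=p_i^T(x-x^0)/8$. Each index $i$ carries three numbers, initially $m_i=0$, $\alpha_i=1$ and $b_i=8^{n_i}\varepsilon$, and the function

$$\psi_i(x)=\alpha_i(|z_i(x)-m_i|+b_i).$$

Given $y^t$, choose $i$ maximizing $\psi_i(y^t)$ among the indices chosen fewer than $n_i$ times so far. Let $s\in\{-1,1\}$ be a sign of $z_i(y^t)-m_i$, and define

$$\pi_t(x)=\alpha_i\big(s(z_i(x)-m_i)+b_i\big).$$

Then replace $(m_i,\alpha_i,b_i)$ by $(m_i-\frac32sb_i,\ \alpha_i/2,\ b_i/4)$.

Before the update, $\pi_t\le\psi_i$ with equality at $y^t$. The update does not increase $\psi_i$ at any point, and it divides $\alpha_ib_i$ by $8$. Hence

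$$\pi_t(y^t)\ge8\varepsilon,\qquad \pi_t(y^t)\ge\pi_{t'}(y^t)\quad\text{for }t'>t.\tag{3.2}$$

The final values $m_i^*$ satisfy $|m_i^*|\le2\cdot8^{n_i}\varepsilon$. By (3.1), the linear functional $p_i\mapsto8m_i^*$ on the span of the $p_i$ has norm at most $R$. So there is $x^*$ with $\|x^*-x^0\|\le R$ and $z_i(x^*)=m_i^*$ for all $i$. After a move of length $\frac32b_i$, the later moves of $m_i$ total at most $b_i/2$. Therefore $\pi_t(x^*)\le0$ for all $t$.

*Smoothing.* Let $\chi(s)=he^{s/h-1}$ for $s\le h$, and $\chi(s)=s$ for $s\ge h$. This function is convex and $C^1$, and

$$0<\chi'\le1,\qquad \max\{0,s\}\le\chi(s)\le\max\{h,s\}.$$

Both one-sided second derivatives satisfy $\chi''\le\chi'/h$. Define

$$\tilde\pi_t=\pi_t+(T+1-t)h,\qquad \Phi_{T+1}=0,\qquad \Phi_t=\Phi_{t+1}+\chi(\tilde\pi_t-\Phi_{t+1}).$$

Set $f=\zeta\circ\Phi_1$, where $\zeta=0$ on $(-\infty,\varepsilon]$ and $\zeta'(s)=\min\{1,(s-\varepsilon)/h\}$ for $s\ge\varepsilon$. The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in each variable. So $f$ is convex and $C^1$. By induction,

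$$\Phi_t\le\max\{0,\pi_t,\dots,\pi_T\}+(T+1-t)h.$$

It follows that $\Phi_1(x^*)\le\varepsilon$, so $f(x^*)=0=\min f$. On the other hand $\Phi_1(y^t)\ge8\varepsilon$, so $f(y^t)\ge6\varepsilon$.

By (3.2), $\tilde\pi_t(y^t)\ge\Phi_{t+1}(y^t)+h$. Thus $\Phi_t$ and $\tilde\pi_t$ have the same value and gradient at $y^t$. So $f(y^t)$ and $\nabla f(y^t)$ are determined by $\pi_1,\dots,\pi_t$, and can be returned before $y^{t+1}$ is chosen.

*The modulus.* Fix $u$ and put $P=\max_i|p_i^Tu|$ and $a=P/8$. Along any line with direction $u$ we have $|\pi_t'|\le a$, and hence $|\Phi_t'|\le a$. The right second derivatives satisfy

$$\Phi_t''=(1-\chi')\Phi_{t+1}''+\chi''\,(\pi_t'-\Phi_{t+1}')^2\le(1-\chi')\Phi_{t+1}''+\chi'\,\frac{4a^2}h.$$

So $\Phi_t''\le4a^2/h$ for all $t$. Then $f''\le5a^2/h$ and $|f'|\le a$, which gives

$$f(x+u)-f(x)-\nabla f(x)^Tu\le\min\{5P^2/(128h),\ P/4\}.$$

Since $\Omega^*(p_i)\le h$, we have $\Omega(tu)\ge tP-h$ for $t\ge0$. If $P\ge2h$, then $\Omega(u)\ge P/2$. If $0<P<2h$, take $t=2h/P$ in (2.1) to get $\Omega(u)\ge P^2/(16h)$. In every case (1.1) holds. □

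## 4. Complexity with an unknown modulus

Fix $\Omega$, $R$ and $\varepsilon$. Call an $n\times N$ matrix $G$ *admissible* if each column $p$ satisfies $\Omega^*(p)\le\varepsilon/N$. Let $t_1\ge\dots\ge t_N\ge0$ be the singular values of $RG/(\varepsilon\sqrt N)$, padded with zeros if necessary. For $A>0$ define

$$\Delta_A(G)=\sum_{i=1}^N\log(1+A^2t_i^2).$$

We first bound the number of iterations by this quantity.

**Lemma 4.1.** *There is an absolute constant $A$ with the following property. Let $f\in\mathcal F(\Omega,R)$, $R\ge r$ and $f(x^k)-f(x^*)>\varepsilon$. Then some admissible matrix $G$ with $N=k+1$ columns satisfies*

$$N\le C\left(1+\log\frac Rr+\log\frac{R\|g^0\|}\varepsilon+\Delta_A(G)\right).$$

*Proof.* Note that $R\|g^0\|\ge f(x^0)-f(x^*)>\varepsilon$ and $\omega_0\ge\dots\ge\omega_k>\varepsilon$. Put $\tau=10^{-7}$, $\sigma^2=R^2/(\tau N)$ and

$$w^*=\frac{(x^*-x^0,r)}\sigma,\qquad M=I+\sum_a\frac{aa^T}{(a^Tw^*)^2},$$

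where $a$ runs over the $N+1$ vectors in (2.3). Each has $a^Tw^*>0$ and $M\succeq aa^T/(a^Tw^*)^2$. So $(w^*,M^{-1})$ is feasible. Since $M^{-1}\preceq I$, its value $F^*$ satisfies

$$F^*\le2\tau N+\log\det M.\tag{4.1}$$

*Counting iterations.* Let $\rho^*$ be the number that Lemma 2.2 assigns to this pair and the center $(w^k,S_k)$. By (2.2) and (2.5), $\eta_k\ge e^{-2\rho^*}c_k(x^*)\ge e^{-2\rho^*}\varepsilon$. Summing Lemma 2.4 and using $\theta_k\le\theta_0=1/4$, we get

$$\frac k{16}\le15\Big(\rho^*+\sum_{i<k}\rho_i\Big)+2\log\frac{\eta_0}\varepsilon.$$

The corresponding $N$ numbers $4\log\cosh(\rho/2)$ add up to $F^*-F(w^0,S_0)\le F^*$. From $\log\cosh t\ge\min\{t,t^2\}/4$ for $t\ge0$, we have $4\log\cosh(\rho/2)\ge\rho/480-1/480^2$. So the parenthesis is at most $480F^*+N/480$, and

$$N\le2+230400\,F^*+64\log(\eta_0/\varepsilon).\tag{4.2}$$

*Removing the last coordinate.* Let $U$ have columns $g^i/\omega_i$, $0\le i\le k$. Since $c_i(x^*)\ge\omega_i$, the leading $n\times n$ block of $M$ is $\preceq I+\sigma^2UU^T$. Its Schur complement is the minimum of $z^TMz$ over vectors $z$ with last coordinate $1$. Taking $z=(\sigma/r)w^*$ bounds it by $(\sigma/r)^2(\|w^*\|^2+N+1)$. Hence

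$$\det M\le\frac{3R^2}{\tau r^2}\det(I+\sigma^2U^TU).\tag{4.3}$$

*Passing to differences.* For the rest of this proof, redefine $g^{k+1}=0$ and $\omega_{k+1}=0$. Let $Y$ have columns $Y_i=(g^i-g^{i+1})/\omega_i$. Then $Y=U(I-Z)$, where the only nonzero entries of $Z$ are $Z_{i+1,i}=\omega_{i+1}/\omega_i$ for $i<k$. Thus $\|Z\|\le1$ and $\det(I-Z)=1$.

Put $\alpha=e^{\tau/2}$ and $X=(\alpha I-Z/\alpha)^T(\alpha I-Z/\alpha)$. Then $\det X=e^{\tau N}$, and

$$X-(I-Z)^T(I-Z)=(\alpha^2-1)I-(1-\alpha^{-2})Z^TZ\succeq(\alpha-\alpha^{-1})^2I\succeq\tau^2I.$$

Consequently

$$\det(I+\sigma^2U^TU)\le\det(X+\sigma^2Y^TY)\le e^{\tau N}\det(I+\sigma^2\tau^{-2}Y^TY).\tag{4.4}$$

*Normalizing the columns.* By (2.7), $\Omega^*((g^i-g^{i+1})/2)\le7(\omega_i-\omega_{i+1})$ for $0\le i\le k$. So (2.1) gives

$$\sum_i\Omega^*(\tau\varepsilon Y_i)\le112\,\tau^2\varepsilon^2\sum_i\frac{\omega_i-\omega_{i+1}}{\omega_i^2}\le\frac{224\,\tau^2\varepsilon^2}{\omega_k}\le\tau\varepsilon.$$

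Here we bounded the terms with $i<k$ by $1/\omega_{i+1}-1/\omega_i$.

Let $d_i=1+N\Omega^*(\tau\varepsilon Y_i)/\varepsilon$, and let $G$ have columns $\tau\varepsilon Y_i/d_i$. By convexity $G$ is admissible, and $\sum\log d_i\le\tau N$. Since $I\preceq\operatorname{diag}(d_i^2)$,

$$\log\det(I+\sigma^2\tau^{-2}Y^TY)\le2\tau N+\Delta_A(G),\qquad A=\tau^{-5/2}.$$

Together with (4.1), (4.3) and (4.4), this yields

$$F^*\le5\tau N+\log(3/\tau)+2\log(R/r)+\Delta_A(G).$$

Substitute this into (4.2), and use $230400\cdot5\tau<1/2$ and $\eta_0\le\sqrt2R\|g^0\|$. □

We shall use the restricted invertibility theorem of Bourgain and Tzafriri [1], in the following form due to Spielman and Srivastava [16]. *If $z_1,\dots,z_N\in\mathbb R^i$ and $\sum_lz_lz_l^T=I$, then there is a set of $\lfloor i/4\rfloor$ indices such that $\|\sum_l\lambda_lz_l\|^2\ge\frac i{4N}\|\lambda\|^2$ for all $\lambda$ supported on that set.*

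**Lemma 4.2.** *Let $G$ be admissible with $N$ columns, and let $A>0$. The inequality*

$$\Delta_A(G)\le46B+512A\sqrt{(B+1)N}$$

*holds with $B=\bar D(\varepsilon)$. If $N>Q(\varepsilon)$, it also holds with $B=\bar Q(\varepsilon)$.*

*Proof.* Define

$$H=\sum_{t_i\ge128}\log(t_i/128),\qquad K=\sum_i\min\{t_i,128\},\qquad J(t)=\#\{i:t_i\ge t\}.$$

Since $\log(1+s^2)\le s$ for $s\ge0$, we have $\Delta_A(G)\le2H+AK$. It suffices to show that $H\le23B$ and $K\le512\sqrt{(B+1)N}$.

(i) *The widths.* Fix $m\ge0$, put $j=D(2^m\varepsilon)$, and suppose that $j<N$. Let $V$ attain $\delta_{j+1}\le2^m\varepsilon$. For a column $p$ and $u\in V$ with $\|u\|\le R(j+1)^{-3/2}$,

$$p^Tu\le\Omega(u)+\Omega^*(p)\le2^{m+1}\varepsilon/(j+1).$$

So the projection of $p$ on $V$ has norm at most $2^{m+1}\varepsilon\sqrt{j+1}/R$. As $\operatorname{codim}V\le j$, the Eckart–Young theorem gives

$$\sum_{i>j}t_i^2\le4^{m+1}(j+1).$$

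This is trivially true for $j\ge N$ as well. Hence $J(128\cdot2^m)\le j+\lfloor(j+1)/4096\rfloor\le2j$, and

$$H\le\log2\sum_{m\ge0}J(128\cdot2^m)\le2\bar D(\varepsilon).$$

The case $m=0$ also gives $K\le128\min\{j,N\}+2\sqrt{(j+1)N}\le130\sqrt{(\bar D(\varepsilon)+1)N}$.

(ii) *The optimal complexity.* Write $Q=Q(\varepsilon)<N$. Apply restricted invertibility to the columns of the matrix whose rows are the first $i$ right singular vectors of $G$. For $4\le4j\le i\le N$, we obtain $j$ indices such that every $\lambda$ supported on them satisfies

$$R\|G\lambda\|\ge\tfrac12\varepsilon t_i\sqrt i\,\|\lambda\|\ge\tfrac12\varepsilon t_i\sqrt{i/j}\,\|\lambda\|_1.\tag{4.5}$$

*Small singular values.* Take $j=Q+1$. Lemma 3.1 with all $n_l=1$ forces $t_i<256\sqrt{j/i}$ for $i\ge4j$. Thus $\min\{t_i,128\}\le256\sqrt{(Q+1)/i}$ for every $i$, and $K\le512\sqrt{(Q+1)N}$.

*Intermediate singular values.* For $t>0$ there is a set of at least $J(t)/7$ indices on which $R\|G\lambda\|\ge\varepsilon t\|\lambda\|_1$. If $J(t)\ge4$, use (4.5) with $i=J(t)$ and $j=\lfloor i/4\rfloor$. If $1\le J(t)\le3$, use the longest column, whose norm is at least $\varepsilon t_1/R$.

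Take $t=128\cdot16^m$, and apply Lemma 3.1 with accuracy $2^m\varepsilon$ and all $n_l=m+1$. Since $Q(2^m\varepsilon)<N$,

$$J(128\cdot16^m)\le\frac{7\,Q(2^m\varepsilon)}{m+1}.\tag{4.6}$$

In particular $J(128)\le7Q$. If $Q=0$, then $H=0$ and we are done.

*Large singular values.* Let $m_0=\lfloor\log(1+Q)\rfloor$, and let $l_i=\lfloor\log_{16}(t_i/128)\rfloor$ for $i\le J(128)$. For the indices with $n_i:=l_i-m_0\ge1$, put $p_i=Gz_i/\sqrt N$, where $z_i$ is the $i$-th unit right singular vector.

Since $\|z_i\|_1\le\sqrt N$, we have $\Omega^*(p_i)\le\varepsilon/N$. These vectors are orthogonal, there are at most $7Q$ of them, and $R\|p_i\|=\varepsilon t_i$. Using $8\cdot16^{m_0}\ge\sqrt{7Q}$, we get

$$R\Big\|\sum\lambda_ip_i\Big\|\ge\frac{\varepsilon}{\sqrt{7Q}}\sum t_i|\lambda_i|\ge16\varepsilon\sum8^{n_i}|\lambda_i|.$$

Lemma 3.1 gives $\sum n_i\le Q$. With (4.6),

$$\frac H{\log16}\le\sum_{i\le J(128)}(l_i+1)=\sum_{m=0}^{m_0}J(128\cdot16^m)+\sum n_i\le8\bar Q(\varepsilon).$$

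So $H\le23\bar Q(\varepsilon)$. □

We can now prove the main result.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\Omega$ be a modulus on $\mathbb R^n$, $R\ge r$, $f\in\mathcal F(\Omega,R)$ and $\varepsilon>0$. If an iterate of Algorithm 2.1 satisfies $f(x^k)-f(x^*)>\varepsilon$, then*

$$k+1\le C\left(1+\log\frac Rr+\min\{\bar D(\varepsilon),\bar Q(\varepsilon)\}\right).$$

*The minimum is at most $Q(\varepsilon)\big(1+\log(1+\log(1+Q(\varepsilon)))\big)$. If $a,s>0$ and $Q(\varepsilon')\le(a/\varepsilon')^s$ for all $\varepsilon'\ge\varepsilon$, it is at most $(a/\varepsilon)^s/(1-2^{-s})$. The last assertion also holds with $D$ in place of $Q$.*

*Proof.* Let $N=k+1$ and $\Gamma=R\|g^0\|>\varepsilon$. By (1.1), $\Omega^*(g^0)\le f(x^0)-f(x^*)\le\Gamma$. Let $G'$ have $N$ columns equal to $\frac12\sqrt{\varepsilon/(N\Gamma)}\,g^0$. It is admissible by (2.1), and it has $t_1^2=\Gamma/(4N\varepsilon)$. Therefore

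$$\log(\Gamma/\varepsilon)\le\log(4N)+\Delta_1(G').$$

Insert this in Lemma 4.1, and apply Lemma 4.2 to $G$ and $G'$. With $B=\bar D(\varepsilon)$ we obtain

$$N\le C\left(1+\log(R/r)+B+\sqrt{(B+1)N}+\log N\right).$$

This implies $N\le C(1+\log(R/r)+B)$ with a larger constant. Taking $r=R$ shows in particular that $Q$ is finite.

The same argument applies with $B=\bar Q(\varepsilon)$ if $N>Q(\varepsilon)$. Otherwise $N\le\bar Q(\varepsilon)$ already. The remaining assertions follow by summing a harmonic and a geometric series. □

The widths also bound the optimal complexity from below, in the following sense.

**Theorem 4.4.** *For every modulus $\Omega$ and all $R,\varepsilon>0$,*

$$Q(\varepsilon)\le C(1+\bar D(\varepsilon)),\qquad D(\varepsilon)\le C(1+\bar Q(\varepsilon)).$$

*Proof.* The first inequality follows from Theorem 4.3 with $r=R$. For the second, let $N=D(\varepsilon)$. We may assume that $N>Q(\varepsilon)$. Put $h=\varepsilon/N$.

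Since $\delta_N>\varepsilon$, every subspace $V$ of codimension less than $N$ contains a vector $u$ with $\|u\|\le RN^{-3/2}$ and $\Omega(u)=h$. For $q\in\partial\Omega(u)$,

$$h\le q^Tu\le\Omega(2u)-\Omega(u)\le3h,\qquad \Omega^*(q)=q^Tu-h\le2h.$$

So $p=q/2$ satisfies $\Omega^*(p)\le h$, and its projection on $V$ has norm at least $\varepsilon\sqrt N/(2R)$.

Choose $N$ such vectors in turn, each time taking for $V$ the orthogonal complement of the previous ones. They form an admissible matrix $G$ with $\prod t_i\ge2^{-N}$. Hence $\Delta_4(G)\ge N\log4$, and Lemma 4.2 gives $N\le C(1+\bar Q(\varepsilon))$. □

## 5. Examples

All the bounds below follow from Theorem 4.3 and refer to the same algorithm. We omit the additive term $O(1+\log(R/r))$.

*Lipschitz gradient.* Here $\delta_j\le LR^2/(2j^2)$, so $O(R\sqrt{L/\varepsilon})$ calls suffice. This is the order in [4, Theorem 4.5], with no bounded level set and with every function evaluation counted.

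*Nonsmoothness in a few unknown directions.* Let $\Omega(u)=M\|Pu\|+L\|u\|^2/2$, where $P$ is an orthogonal projection of rank $d$. Then $\delta_j\le MR+LR^2/(2j^2)$, and the first term is absent for $j>d$. The number of calls is

$$O\left(d\log(2+MR/\varepsilon)+R\sqrt{L/\varepsilon}\right).$$

The dimension-free bound for the isotropic modulus $M\|u\|+L\|u\|^2/2$ has $(MR/\varepsilon)^2$ in place of the first term.

*Averages of losses.* Let $f(x)=\frac1m\sum_i\varphi_i(a_i^Tx)$ with $\|a_i\|\le1$. Assume that each $\varphi_i$ is convex with modulus $|t|^{1+\nu}$, where $0\le\nu\le1$. Put $\Sigma=\frac1m\sum a_ia_i^T$. By Jensen's inequality we may take $\Omega(u)=(u^T\Sigma u)^{(1+\nu)/2}$. The $j$-th eigenvalue of $\Sigma$ is at most $1/j$, so $\delta_j\le R^{1+\nu}j^{-(1+2\nu)}$. The number of calls is

$$O\left((R^{1+\nu}/\varepsilon)^{1/(1+2\nu)}\right),$$

with no access to the $a_i$ or to $\nu$. The universal methods [8, 15] guarantee the exponent $2/(1+3\nu)$. For Lipschitz losses, such as the hinge loss, the exponent drops from $2$ to $1$. The exponent $1/(1+2\nu)$ also appears in [11], for a known $\ell_1$ ball and up to logarithmic factors.

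These results concern oracle complexity only. The algorithm keeps all its cuts and solves a convex subproblem exactly at each iteration, and our constants are far too large to predict practical performance. We do not know whether the factor $\log\log Q$ can be removed for every modulus.
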